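\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Miss}{\mathrm{Miss}}
\newcommand{\Reg}{\mathrm{R}}
\newcommand{\ip}[2]{\langle #1, #2\rangle}

\title{On competing with the best pool allocation\\ in two-stage recommender systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a two-stage recommender, each of $N$ nominators proposes an item from its own pool, and a ranker chooses among the proposals. Performance depends strongly on how the $K$ items are divided into pools. We study how to learn this division together with the nominators, for disjoint pools, bounded linear nominators, and a target item revealed after each request. Explicit pools are intractable: unless $\mathrm{P}=\mathrm{NP}$, no efficient algorithm that outputs pools and linear nominators can always beat uniformly random candidates by a factor $K^{\epsilon}$, even when a perfect system exists. Our main result is that one can nevertheless compete with the best system in polynomial time and with no extra candidates. Over any $T$ requests, our learner proposes at most $N$ items per request and misses at most $H+35\sqrt{KNT}/\gamma$ targets in expectation, where $H$ is the smallest margin-$\gamma$ hinge loss over all allocations and nominators. The learner never forms pools. It maintains a semidefinite relaxation of the whole first stage and rounds it separately for each request. Under a standard conjecture on coloring random graphs, the order $KN$ of requests it needs at constant margin is optimal among efficient learners.
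\end{abstract}

\section{Introduction}\label{sec:intro}

Large platforms cannot afford to run their most accurate model on every item for every request. They let cheap \emph{nominators} propose a few candidates, and run an expensive \emph{ranker} only on those. An item that is not nominated cannot be recommended, however good the ranker is.

Hron, Krauth, Jordan and Kilbertus \cite{hron21} showed that the allocation of items to the nominators' \emph{pools} can decide whether such a system works. With a bad allocation, two common ways of training linear nominators suffer linear regret. With a good one, nominators that are inadequate on their own can be optimal together. They proposed to learn the allocation as a Mixture-of-Experts, and reported gains in precision and recall. That objective is non-convex, and the method has no performance guarantee.

This leaves a basic question open: \emph{can an efficient algorithm compete with the best pools and the best nominators, chosen jointly in hindsight?} For known pools the multiclass perceptron gives the classical answer, a bound on the number of errors by the hinge loss of the best linear model plus lower-order terms \cite{crammer03}. We obtain a guarantee of this kind when the pools are unknown. Throughout, the benchmark has at most $N$ disjoint pools covering $K$ items. Our contributions are as follows.

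\begin{enumerate}[topsep=2pt]
\item Unless $\mathrm{P}=\mathrm{NP}$, every efficient method that outputs pools and linear nominators is, on some perfectly solvable datasets, within a factor $K^\epsilon$ of random guessing (Proposition~\ref{prop:hard}).

\item A polynomial-time learner that does not form pools avoids this obstacle (Theorem~\ref{thm:main}). For bounded linear nominators and revealed targets, it proposes at most $N$ candidates, and its expected number of misses exceeds the best margin-$\gamma$ hinge loss by at most $35\sqrt{KNT}/\gamma$. The data may be adversarial and the nominators misspecified. Neither the candidate count nor the hinge loss is multiplied by an approximation factor. For two-tower models, the candidates can be retrieved with a number of inner product searches that does not depend on $K$ at fixed accuracy (Proposition~\ref{prop:serve}).

\item At constant margin the learner needs $O(KN)$ rounds. Any efficient learner with $O(N)$ candidates that needs $K\cdot o(N)$ rounds would refute the colorability of random graphs below the Kesten--Stigum threshold, which is conjectured to be impossible (Theorem~\ref{thm:lower}). On the same instances $O(K\log N)$ rounds suffice with unlimited computation.
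\end{enumerate}

\section{Two-stage systems and pool allocations}\label{sec:setup}

Let $\A$ be a set of $K$ items and let $2\le N\le K$. In round $t\in[T]$ the first stage sees a context $x_t=(x_{ta})_{a\in\A}$, where $x_{ta}\in\R^s$ collects the features available to the nominators and $\|x_{ta}\|\le1$. It outputs a candidate set $\cC_t\subseteq\A$, and then a \emph{target} $a_t^\star$ is revealed. The context and the target may depend on the past, but are fixed before $\cC_t$ is drawn. We count the misses,
\[
\Miss_T=\sum_{t=1}^T\one\{a_t^\star\notin\cC_t\}.
\]
The \emph{recall} is $1-\Miss_T/T$. As in \cite{hron21}, the two-stage regret splits as $\Reg_T^{\mathtt{2s}}=\Reg_T^{\mathtt N}+\Reg_T^{\mathtt R}$. The nominator regret $\Reg_T^{\mathtt N}$ compares the best item with the best candidate, and the ranker regret $\Reg_T^{\mathtt R}$ compares the best candidate with the served one. If mean rewards lie in $[0,1]$ and the target is an optimal item, then $\E\Reg_T^{\mathtt N}\le\E\Miss_T$.

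A \emph{pooled system} is a partition of $\A$ into at most $N$ pools $\A_n$, together with vectors $w_a\in\R^s$ of norm at most one. Item $a$ has score $\sigma_{ta}=\ip{w_a}{x_{ta}}$. Each pool nominates its highest-scoring item, with ties broken in a fixed order. Up to scaling, this includes both nominator architectures of \cite{hron21}. For linear nominators, $w_a=\theta_n$ for all $a\in\A_n$, with zeros on the features that nominator $n$ does not use. For \emph{two-tower} nominators on fixed user features $u_t$, we have $x_{ta}=u_t$ for all $a$, and $w_a$ is a free item embedding.

Fix a margin $\gamma\in(0,1]$ and write $(z)_+=\max\{z,0\}$. The \emph{hinge loss} $h_t$ of a pooled system is the sum of the $N$ largest of the numbers
\begin{equation}\label{eq:hinge}
\Bigl(1-\frac{\sigma_{ta_t^\star}-\sigma_{tb}}{\gamma}\Bigr)_+,\qquad b\neq a_t^\star\ \text{in the pool of }a_t^\star,
\end{equation}
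or of all of them if there are fewer than $N$. It is at least one if the system misses, and zero if the target wins its pool by $\gamma$. It never exceeds the Weston--Watkins loss \cite{weston99} within that pool. Let $H_\gamma=\sum_t h_t$, and let $H_\gamma^\star$ be the minimum of $H_\gamma$ over all pooled systems.

The loss says nothing about items outside the target's pool. All of them may outscore the target in a system with zero loss. This freedom lets nominators specialize. It also makes learning difficult, because the learner is not told which items the target is supposed to beat.

\section{Comparing learners with and without pools}\label{sec:compare}

We first show that searching for a good allocation is intractable, and then explain why the search can be skipped. Pitt and Valiant \cite{pitt88} discovered a contrast of this kind for Boolean formulas, also by way of graph coloring.

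\subsection{Learners that output pools}

A uniformly random set of $L$ items has expected recall $L/K$. In the worst case, an efficiently computed allocation does little better.

\begin{proposition}\label{prop:hard}
Let $\epsilon\in(0,1/2)$. Consider datasets with $s=1$ and $H_1^\star=0$ for $N=\lfloor K^{\epsilon/2}\rfloor$. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm finds, for every such dataset, some number $L\ge1$ of pools and linear nominators with recall at least $K^\epsilon\cdot L/K$. This holds even if the returned pools may overlap and each nominator has its own item weights.
\end{proposition}

\begin{proof}
Take an $N$-colorable graph on $\A$. Create one round for each vertex $a$. Its target is $a$, and the feature of item $b$ is $0$ if $b=a$, is $1$ if $b$ is adjacent to $a$, and is $-1$ otherwise. The color classes with all weights equal to one have $H_1=0$.

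Suppose the algorithm exists. One of its nominators then returns the target in the rounds of a set $Z$ of at least $K^\epsilon$ vertices. At most one item of $Z$ has weight zero, since two such items would tie in both of their rounds. Remove it from $Z$. For distinct $a,b\in Z$, the score of $b$ in round $a$ is at most zero. So $b$ has no neighbor in $Z$ if $w_b>0$, and is adjacent to all other members if $w_b<0$. The two signs cannot both occur, and $Z$ is an independent set or a clique. For large $K$ we have $|Z|\ge K^\epsilon-1>N$, so $Z$ is independent.

Now take a graph on $k$ vertices with chromatic number at most $k^{\epsilon/4}$. While at least $\sqrt k$ vertices remain, the procedure above removes an independent set of size at least $k^{\epsilon/2}-1$. For large $k$ this colors the graph with at most $k/(k^{\epsilon/2}-1)+\sqrt k\le k^{1-\epsilon/4}$ colors. On an arbitrary graph, run the procedure with a time limit, and use $k$ colors if it fails. This approximates the chromatic number within a factor $k^{1-\epsilon/4}$, which is NP-hard \cite{zuckerman07}.
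\end{proof}

In particular, the proposition applies to any efficient procedure that trains a Mixture-of-Experts and then distills pools for linear nominators from it, one of the two deployment options in \cite{hron21}. For randomized procedures the assumption becomes $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

\subsection{Learners that only output candidates}

The ranker needs a short list and has no use for the pools themselves. Among any $N+1$ items, two share a pool, and one of those two can safely be dropped. This observation already gives a learner for noise-free data, with arbitrary score-based nominators.

\begin{proposition}\label{prop:duel}
Let $\mathcal F$ be a class of scoring functions $f(x,a)$. Suppose each pair of items has a deterministic online classifier that chooses between the two, and errs at most $m$ times on any sequence where some $f\in\mathcal F$ always gives the correct item the strictly larger score. Suppose there are at most $N$ disjoint pools with nominators in $\mathcal F$ such that every target strictly wins its pool. Then a learner with at most $N$ candidates and $K$ classifier evaluations per round has $\Miss_T\le(m+1)\binom K2$.
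\end{proposition}

\begin{proof}
Initially all pairs are active. Add the items to a list one at a time. Whenever the list has $N+1$ items, choose an active pair in it and drop the item that its classifier rejects. After a miss, give the example to the classifier that dropped the target, and leave the others unchanged. Deactivate a pair once it has received $m+1$ examples.

Each example is a mistake of the classifier receiving it. For a pair within one pool, all examples agree with that pool's nominator, so the pair stays active. Hence the required active pair always exists. Each miss produces one example, which gives the bound.
\end{proof}

This learner treats each of the $\binom K2$ pairs separately, and a few noisy targets can break it. The next section removes both defects for linear nominators.

\section{Competing with the best pool allocation}\label{sec:main}

\begin{theorem}\label{thm:main}
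Let $\gamma\in(0,1]$ and $\kappa\in(0,1)$, and put $Q=300KN/(\kappa\gamma^2)$. In the setting of Section~\ref{sec:setup}, each of the following is achieved by a learner whose time per round is polynomial in $K$, $s$, $1/\gamma$ and $1/\kappa$.
\begin{enumerate}[(a),topsep=2pt]
\item With at most $N$ candidates, $\E\Miss_T\le\E H_\gamma^\star+Q+\kappa T$. Tuning $\kappa$ to the horizon gives
\[
\E\Miss_T\le\E H_\gamma^\star+\frac{35\sqrt{KNT}}{\gamma}.
\]
\item With at most $\lceil N/(1-\kappa)\rceil$ candidates, $\E\Miss_T\le(\E H_\gamma^\star+Q)/(1-\kappa)$. In particular, $2N$ candidates give $2\E H_\gamma^\star+1200KN/\gamma^2$ for every $T$.
\item With at most $N$ candidates, no randomization and $\kappa=1/(2N+2)$, we have $\Miss_T=O(NH_\gamma^\star+KN^3/\gamma^2)$ for every $T$.
\end{enumerate}
\end{theorem}

The construction has three parts. We encode pools and nominators in one matrix, so that comparisons within a pool become linear. We then turn any matrix in a convex relaxation into nomination probabilities. Finally, we learn the matrix by mirror descent. The second part is the main new step.

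\subsection{The learner}

\subsubsection*{A relaxation of the first stage}

Let $U$ be a symmetric matrix made of blocks $U_{ab}\in\R^{(s+1)\times(s+1)}$ for $a,b\in\A$. Let $X=X(U)$ be the $K\times K$ matrix of their top-left entries, and define the compact convex set
\begin{equation}\label{eq:relax}
\cU=\bigl\{U\succeq0:\ X\succeq\one\one^\top/N,\quad X_{aa}=1,\quad \|U_{ab}\|_F\le2X_{ab}\ \text{ for all }a,b\bigr\}.
\end{equation}
On this set $0\le X_{ab}\le1$. A pooled system is encoded by
\[
U^\star=\sum_n z_nz_n^\top,\qquad z_n=\sum_{a\in\A_n}e_a\otimes(1,w_a).
\]
Here $X^\star_{ab}$ indicates whether $a$ and $b$ share a pool. By Cauchy--Schwarz,
$v^\top X^\star v=\sum_n(\sum_{a\in\A_n}v_a)^2\ge(\one^\top v)^2/N$.
Since $\|(1,w_a)\|^2\le2$, it follows that $U^\star\in\cU$ and $\tr U^\star\le2K$.

Given a context $x$, put $\alpha_a=e_a\otimes(1,0)$ and $\beta_a=e_a\otimes(0,x_a)$. Define the \emph{comparison matrix} $M=M(U,x)$ by
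\begin{equation}\label{eq:M}
M_{ab}=\alpha_a^\top U\alpha_b-\frac{\beta_a^\top U\alpha_b-\alpha_a^\top U\beta_b}{\gamma}.
\end{equation}
It is linear in $U$, and equals $X$ plus an antisymmetric matrix. At $U^\star$, the entry $M_{ab}$ is $1-(\sigma_a-\sigma_b)/\gamma$ if $a$ and $b$ share a pool, and zero otherwise.

\subsubsection*{Choosing the candidates}

Let $\cP=\{p\in[0,1]^K:\one^\top p\le N\}$. We call $p\in\cP$ a \emph{$\delta$-equilibrium} of $M$ if
\begin{equation}\label{eq:eq}
\ip{Mp-\one}{p-q}\le\delta\qquad\text{for all }q\in\cP.
\end{equation}
One can read $(Mp)_a$ as the competition that item $a$ faces from the nominated items. At an equilibrium, probability has been added to every item facing less than one unit of competition, as far as the constraints allow. Because the symmetric part of $M$ is positive semidefinite, a $\delta$-equilibrium can be computed efficiently (Lemma~\ref{lem:solve}, Appendix~\ref{app}).

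\begin{lemma}\label{lem:round}
Let $U\in\cU$ and $\delta\in(0,1]$, and let $p$ be a $\delta$-equilibrium of $M(U,x)$. Then
\begin{enumerate}[(i),topsep=2pt]
\item $p^\top Xp\le N+\delta$;
\item every item with $1-p_a\ge\sqrt\delta$ satisfies $1-p_a\le\sum_{b\ne a}M_{ab}\,p_b+3\sqrt\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $F=Mp-\one$, $\mu=\one^\top p$ and $\tau=\sqrt\delta$. The antisymmetric part of $M$ cancels in $p^\top Mp$, so $\ip Fp=p^\top Xp-\mu$. Taking $q=0$ in \eqref{eq:eq} gives (i). The constraint $X\succeq\one\one^\top/N$ gives
\[
\ip Fp\ge\mu^2/N-\mu\ge-(N-\mu).
\]
For (ii), let $c=\min\{1,N/(\mu+\tau)\}$ and $q=c(p+\tau e_a)\in\cP$. If $c<1$, then $N-\mu<\tau$ and $1-c\le\tau/N$. In either case $c\ge1/2$ and $(1-c)\ip Fp\ge-\tau^2/N\ge-\delta/2$. For this $q$, inequality \eqref{eq:eq} reads
\[
(1-c)\ip Fp-c\tau F_a\le\delta.
\]
Hence $-F_a\le3\delta/(2c\tau)\le3\tau$. Since $M_{aa}=1$, we have $-F_a=1-p_a-\sum_{b\ne a}M_{ab}p_b$, which proves (ii).
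\end{proof}

Part (ii) bounds the probability of omitting any item by a linear function of $U$, with constant one. Part (i) says that the nominated items are spread over the relaxed pools. A general $p\in\cP$ only satisfies $p^\top Xp\le N^2$, so (i) saves a factor of $N$ in the number of rounds.

\subsubsection*{Updating the matrix}

For positive definite matrices, let $D(Y,\Sigma)=\tr(\Sigma^{-1}Y-I)-\log\det(\Sigma^{-1}Y)\ge0$ be the log-determinant divergence. Set
\[
\delta=(\kappa/9)^2,\qquad\Lambda=7\sqrt N/\gamma,\qquad\eta=\kappa/(3\Lambda^2),\qquad\zeta=\eta\kappa/3.
\]
For a linear function $\ell$ and a matrix $U\succeq0$, let $\Psi(V)=\eta\,\ell(V)+D(I+V,I+U)$. We write $\mathrm{Step}(U,\ell)$ for an approximate minimizer of $\Psi$, meaning any $U'\in\cU$ with
\begin{equation}\label{eq:step}
\ip{\nabla\Psi(U')}{U'-V}\le\zeta\qquad\text{for all }V\in\cU.
\end{equation}
The learner starts from $U_1=\mathrm{Step}(0,0)$ and proceeds as follows in round $t$.
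\begin{enumerate}[topsep=2pt]
\item Compute a $\delta$-equilibrium $p_t$ of $M(U_t,x_t)$.
\item Draw $\cC_t$ so that it contains each item $a$ with probability $p_{ta}$. For part (b), use probability $\min\{1,p_{ta}/(1-\kappa)\}$. For part (c), take $\cC_t=\{a:p_{ta}>N/(N+1)\}$.
\item Observe $a=a_t^\star$. If $p_{ta}\ge1-\kappa$, keep $U_{t+1}=U_t$. Otherwise set $U_{t+1}=\mathrm{Step}(U_t,\ell_t)$, where
\[
\ell_t(U)=\sum_{b\ne a}p_{tb}\,M_{ab}(U,x_t).
\]
\end{enumerate}
The random sets in the second step are drawn by systematic sampling \cite{madow49}. Lay out consecutive intervals whose lengths are the inclusion probabilities, and select those that meet a uniformly shifted integer lattice. If the probabilities sum to at most an integer $L$, then at most $L$ items are selected.

\subsection{Analysis}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We show that on every sequence, and for every pooled system,
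\begin{equation}\label{eq:master}
\sum_{t=1}^T\bigl(1-\kappa-p_{ta_t^\star}\bigr)_+\le H_\gamma+Q.
\end{equation}
Only rounds with an update contribute to the left side. Fix such a round, and write $a=a_t^\star$, $p=p_t$ and $\Sigma_t=I+U_t$.

\textbf{(I) The two losses.} Since $1-p_a>\kappa>\sqrt\delta$, Lemma~\ref{lem:round}(ii) gives $\ell_t(U_t)\ge1-p_a-\kappa/3$. The value $\ell_t(U^\star)$ is at most a weighted sum of the terms \eqref{eq:hinge}, with weights in $[0,1]$ that total at most $N$. Therefore $\ell_t(U^\star)\le h_t$.

\textbf{(II) The gradient.} Put $\bar\alpha=\sum_{b\ne a}p_b\alpha_b$ and $\bar\beta=\sum_{b\ne a}p_b\beta_b$. Then $\ell_t(U)=\ip{G_t}{U}$, where $G_t$ is the symmetric part of
\[
\alpha_a\bar\alpha^\top-\gamma^{-1}\beta_a\bar\alpha^\top+\gamma^{-1}\alpha_a\bar\beta^\top.
\]
Write $\|v\|_t^2=v^\top\Sigma_tv$. By Lemma~\ref{lem:round}(i), $p^\top Xp\le1.01N$. The block constraints in \eqref{eq:relax} and the nonnegativity of $X$ give
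\begin{align*}
\|\alpha_a\|_t^2&=2,&\|\bar\alpha\|_t^2&\le\|p\|^2+p^\top Xp\le2.01N,\\
\|\beta_a\|_t^2&\le3,&\|\bar\beta\|_t^2&\le\|p\|^2+2p^\top Xp\le3.02N.
\end{align*}
Since $\|\Sigma_t^{1/2}uv^\top\Sigma_t^{1/2}\|_F=\|u\|_t\|v\|_t$ and $\gamma\le1$,
\[
\|\Sigma_t^{1/2}G_t\Sigma_t^{1/2}\|_F\le\bigl(\sqrt{4.02}+\sqrt{6.03}+\sqrt{6.04}\bigr)\sqrt N/\gamma\le\Lambda.
\]

\textbf{(III) The potential.} Let $D_t=D(I+U^\star,\Sigma_t)$. As $\eta\Lambda\le1/2$, Lemma~\ref{lem:logdet} (Appendix~\ref{app}) applies and yields
\[
\ell_t(U_t)-\ell_t(U^\star)\le\frac{D_t-D_{t+1}}{\eta}+\eta\Lambda^2+\frac\zeta\eta=\frac{D_t-D_{t+1}}{\eta}+\frac{2\kappa}{3}.
\]
With (I), this gives $1-\kappa-p_a\le h_t+(D_t-D_{t+1})/\eta$. The same lemma with zero gradient covers the initial step and gives $D_1\le D(I+U^\star,I)+\zeta\le\tr U^\star+\zeta\le2K+\zeta$. Summing over the updates proves \eqref{eq:master}, because
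\[
\frac{2K+\zeta}{\eta}=\frac{294KN}{\kappa\gamma^2}+\frac\kappa3\le Q.
\]

\textbf{(IV) The misses.} Let $v_t$ be the $t$-th summand in \eqref{eq:master}. That inequality holds for all pooled systems at once, so $\sum_tv_t\le H_\gamma^\star+Q$.

In part (a), the conditional probability of a miss is $1-p_{ta_t^\star}\le v_t+\kappa$. The tuned bound follows with $\kappa=\sqrt{300KN/(\gamma^2T)}$, and is trivial if this number is at least one. In part (b), the probability of a miss is exactly $v_t/(1-\kappa)$. In part (c), at most $N$ coordinates of $p_t$ exceed $N/(N+1)$. A miss implies $v_t\ge1/(N+1)-\kappa=\kappa$, so $\Miss_T\le(H_\gamma^\star+Q)/\kappa$.

\textbf{(V) Running time.} Lemma~\ref{lem:solve}, applied to $g_a=U_t^{1/2}\alpha_a$ and $y_a=U_t^{1/2}\beta_a$, finds a $(\delta/2)$-equilibrium in polynomial time. Changing each entry of $M$ by at most $\delta/(4N^2)$ changes the left side of \eqref{eq:eq} by at most $\delta/2$, so approximate square roots suffice.

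On $\cU$ the function $\Psi$ is convex and its Hessian has norm at most one, since $I+V\succeq I$. The Frobenius diameter of $\cU$ is at most $4K$. If \eqref{eq:step} fails for some $V$, moving a fraction $\zeta/(16K^2)$ of the way towards $V$ lowers $\Psi$ by more than $\zeta^2/(32K^2)$. It is therefore enough to minimize $\Psi$ to that accuracy.

The ellipsoid method does this in polynomial time \cite{gls88}, given a separation oracle and an inner ball. The constraints \eqref{eq:relax} are separated by eigenvalue and norm computations. For the ball, take $X=\frac14I+\frac34\one\one^\top$, put $I/s$ in the lower-right part of every diagonal block, and put zeros elsewhere. Within the affine space $\{X_{aa}=1\}$, the ball of radius $1/(10s)$ around this matrix lies in $\cU$.
\end{proof}

\subsection{Serving requests}

Two-tower nominators are fast because they only search a precomputed index for large inner products. The learner above can be served by the same operation. A \emph{top-$N$ search} takes a query vector and returns the $N$ stored embeddings with the largest inner products.

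\begin{proposition}\label{prop:serve}
Consider two-tower contexts, $x_a=u$ for all $a$. Let $U\in\cU$, $\xi\in(0,1)$ and $J_0=N^4/(\gamma^2\kappa^4)$. One can draw item embeddings of dimension $O(sJ_0\log(K/\xi))$, not depending on $u$, with the following property. For each fixed $u$, with probability at least $1-\xi$, a $\delta$-equilibrium of $M(U,x)$ is found by $O(J_0)$ adaptive top-$N$ searches. All other computation involves only the returned items.
\end{proposition}

\begin{proof}
Let $\Gamma$ have $r$ rows and independent $\mathcal N(0,1/r)$ entries. Put $g_a=\Gamma U^{1/2}\alpha_a$ and $y_a=\Gamma U^{1/2}\beta_a$, and let $\nu=\gamma\delta/(12N^2)$. By the Johnson--Lindenstrauss lemma \cite{jl84}, some $r=O(\nu^{-2}\log(K/\xi))$ ensures that, with probability $1-\xi$, the map $\Gamma$ changes all inner products among these $2K$ vectors by at most $\nu$. Then $\|g_a\|^2+\|y_a\|^2\le3+2\nu\le4$, and the matrix in Lemma~\ref{lem:solve} differs from $M(U,x)$ by at most $3\nu/\gamma=\delta/(4N^2)$ per entry. As in step (V), a $(\delta/2)$-equilibrium of that matrix suffices.

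Lemma~\ref{lem:solve} finds one in $O(J_0)$ iterations. Each iteration needs the $N$ smallest values of $\ip{g_a}{\omega'}+\ip{y_a}{\omega''}$ for some $\omega',\omega''$. Now $y_a=W_au$ for a matrix $W_a$ that does not depend on $u$. The value is thus the inner product of the embedding $(g_a,W_a)$ with $(\omega',\omega''u^\top)$, and we search with the negative of this query.
\end{proof}

A pooled system makes $N$ independent searches, one in each pool. Our learner searches one common index repeatedly, and each query depends on the items already found. The resulting rule is outside the class covered by Proposition~\ref{prop:hard}.

\subsection{Consequences for the two-stage regret}

In this subsection, mean rewards lie in $[0,1]$ and $a_t^\star$ is an optimal item. We assume that the ranker satisfies $\E\Reg_T^{\mathtt R}\le\mathrm B_T$ for adaptively chosen candidate sets, as in \cite[Proposition~1]{hron21}. The first consequence needs no margin assumption.

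\begin{corollary}\label{cor:iid}
Suppose the pairs $(x_t,a_t^\star)$ are i.i.d., targets are revealed, and $\mathrm B_T=o(T)$. Suppose that in some pooled system the target almost surely wins its pool strictly. Then the tuned learner of Theorem~\ref{thm:main}(a) with $\gamma=T^{-1/4}$ has $\E\Reg_T^{\mathtt{2s}}=o(T)$.
\end{corollary}

\begin{proof}
For that system, $h_t\le N$, and $h_t\to0$ almost surely as $\gamma\to0$. Dominated convergence gives $\E H_\gamma=o(T)$. The remaining terms total $35\sqrt{KN}\,T^{3/4}+\mathrm B_T$.
\end{proof}

If only the reward of the served item is observed, the ranker can supply the targets, provided it is occasionally allowed to score all items. Independently with probability $\rho$, declare a round \emph{full}. In a full round, set $\cC_t=\A$ and give the learner the served item as its target. In other rounds, draw at most $N$ candidates as in part (a) and make no update. The ranker then scores at most $N+\rho K$ items per round on average.

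\begin{corollary}\label{cor:bandit}
Suppose that in every round the optimal mean reward exceeds all others by at least $\Delta>0$. For every fixed pooled system, with $H_\gamma$ evaluated at the optimal items, this procedure satisfies
\[
\E\Reg_T^{\mathtt{2s}}\le\E H_\gamma+\kappa T+\mathrm B_T+\frac1\rho\Bigl(Q+\frac{4N\,\mathrm B_T}{\gamma\Delta}\Bigr).
\]
\end{corollary}

\begin{proof}
Let $W$ count the full rounds in which a suboptimal item is served, so that $\E W\le\mathrm B_T/\Delta$. Define $v_t$ and $h_t$ using the optimal item. We have $v_t\le1$, and the hinge loss at any target is at most $3N/\gamma$. Applying \eqref{eq:master} to the full rounds gives
\[
\sum_{t\text{ full}}v_t\le\sum_{t\text{ full}}h_t+Q+(1+3N/\gamma)W.
\]
Both $v_t$ and $h_t$ are determined before round $t$ is declared full. Taking expectations and dividing by $\rho$ therefore bounds $\E\sum_{t\le T}v_t$ by $\E H_\gamma$ plus the last term in the statement. Finally, $\E\Reg_T^{\mathtt N}\le\E\sum_{t\le T}v_t+\kappa T$.
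\end{proof}

\section{The number of rounds needed}\label{sec:lower}

Theorem~\ref{thm:main} becomes informative after order $KN/\gamma^2$ rounds. The factor $K/\gamma^2$ is needed already for one pool, by a standard argument. Let $s=T\le K\lfloor\gamma^{-2}\rfloor/2$ and $x_{ta}=e_t$, and draw each target uniformly among the items used fewer than $\lfloor\gamma^{-2}\rfloor$ times. The weights $w_a=\gamma\sum_{t:a_t^\star=a}e_t$ have zero loss. Yet any $L$ candidates miss with probability at least $1-2L/K$ in every round.

The factor $N$ is of a different nature. Suppose $s=1$ and $H_1^\star=0$. After rounding the weights to multiples of $1/2$, the target still wins its pool, so one of at most $(5N)^K$ systems never misses. In each round, follow a uniformly random system among those that have not yet missed. The probability of a miss equals the fraction of systems eliminated, and hence $\E\Miss_T\le K\log(5N)$. We now give evidence that efficient learners cannot match this.

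Say that a randomized algorithm \emph{refutes $N$-colorability at degree $d$} if, as $K\to\infty$, it rejects the random graph $G(K,d/K)$ with probability $1-o(1)$, and rejects every $N$-colorable graph with probability $o(1)$.

\begin{assumption}\label{asm:ks}
For fixed $N$ and $d<(N-1)^2$, no randomized polynomial-time algorithm refutes $N$-colorability at degree $d$.
\end{assumption}

The value $(N-1)^2$ is the Kesten--Stigum threshold for planted coloring. The assumption follows from the conjecture that planted colorings cannot be detected efficiently with vanishing error below it \cite{decelle11}. See \cite{bandeira21} for evidence concerning refutation. The reduction below is unconditional.

\begin{theorem}\label{thm:lower}
Fix integers $N\ge2$ and $L,m\ge1$. Suppose that, for all large $K$, a polynomial-time learner with at most $L$ candidates has $\E\Miss_T\le T/4$ on every sequence of length $T=mK$ with $s=1$ and $H_1^\star=0$. Then a randomized polynomial-time algorithm refutes $N$-colorability at degree $d=128mL$. Consequently, Assumption~\ref{asm:ks} implies $T\ge K(N-1)^2/(128L)$.
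\end{theorem}

\begin{proof}
\textbf{(I) From a graph to a sequence.} Let $\pi\in(0,1)$ solve $1-(1-\pi)^2=d/K$, so that $\pi\ge d/(2K)$. Replace each edge by its two arcs, each present independently with probability $\pi$, conditioned on at least one being present. For each vertex, list its out-neighbors in random order.

In round $t$, draw the target $a$ uniformly, and suppose this is its $j$-th appearance. If its out-degree is below $2Lj$, call the round \emph{void} and put $S_t=\{a\}$. Otherwise draw a uniform subset of $\A\setminus\{a\}$ of size $2L-1$. Keep those members that are already used entries of the list of $a$, and replace the others by the next unused entries of that list. Let $S_t$ consist of the resulting set and $a$. The context is $x_{tb}=\one\{b\in S_t\}$.

Run this construction and the learner $K$ times on the given graph, with fresh randomness each time. Reject if every run has at least $T/3$ misses.

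\textbf{(II) Colorable graphs.} All other members of $S_t$ are neighbors of the target. The color classes with unit weights therefore have $H_1=0$. By Markov's inequality, a run has at least $T/3$ misses with probability at most $3/4$. The graph is rejected with probability at most $(3/4)^K$.

\textbf{(III) Random graphs.} Fix one run. Under $G(K,d/K)$ all arcs are independent, each with probability $\pi$. The lists are thus initial segments of independent uniform orderings of the other vertices, and their lengths are independent binomial variables. For $K\ge64$, each length has mean at least $63mL$. By a Chernoff bound, it is below $32mL$ with probability less than $10^{-3}$. With probability $1-e^{-\Omega(K)}$, at most $K/100$ lists are this short. Condition on such lengths.

A round can be void only if its target has a short list or has already appeared $16m$ times. At most $T/(16m)=K/16$ vertices are of the second kind. Given the past, the round is therefore void with probability at most $1/100+1/16<1/10$.

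Define $\tilde S_t$ by applying the sampling rule in every round, using the complete orderings. All non-void rounds of a vertex precede its void rounds, so $\tilde S_t=S_t$ whenever round $t$ is not void. Given the earlier targets and sets, the unused entries of each ordering are in uniform order. Hence $\tilde S_t\setminus\{a\}$ is a uniform $(2L-1)$-subset of $\A\setminus\{a\}$, and given $\tilde S_t$ the target is uniform among its $2L$ members. The candidates that the learner would output if shown $\tilde S_t$ omit the target with probability at least $1/2$.

Each round is therefore a miss with conditional probability at least $1/2-1/10=2/5$. By Azuma's inequality, the run has at least $T/3$ misses with probability $1-e^{-\Omega(K)}$. A union bound over the $K$ runs completes the proof.
\end{proof}

Together, Theorems~\ref{thm:main} and~\ref{thm:lower} determine the cost of not knowing the pools, at unit margin with zero hinge loss and between $N$ and $2N$ candidates. Under Assumption~\ref{asm:ks}, for large $N$ and $K\to\infty$, efficient learners need $\Theta(KN)$ rounds to reach expected recall $3/4$.

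\section{Other related work}

\textbf{Training the first stage.} Earlier work treats off-policy training of a nominator \cite{ma20} and exploration with fixed pools \cite{hron20}. More recent papers develop policy gradients with better credit assignment \cite{kiyohara26}, and offline selection from a finite library of two-stage policies \cite{chapagain26}. We know of no previous efficient algorithm with a guarantee relative to the best pool allocation.

\textbf{Multiclass and list learning.} Candidate generation is an instance of online list classification, whose learnability was characterized without regard to running time in \cite{moran23}. The elimination by pairwise classifiers in Proposition~\ref{prop:duel} follows decision DAGs \cite{platt99}, to which we add the list and the deactivation of pairs.

\textbf{Learning with semidefinite relaxations.} The closest techniques are online matrix prediction \cite{hazan12} and online local learning \cite{christiano14,awasthi15}. These compete with NP-hard benchmarks such as the best cut, and are asked about one pair of objects per round. We take the log-determinant regularizer from \cite{christiano14}. Planted problems are used in \cite{awasthi15} to show that the dependence on the number of labels is optimal. Our constraints on $X$ are an affine image of the relaxation in \cite{frieze97}, and the inequality behind them is that of Motzkin and Straus \cite{motzkin65}. The additional difficulty in our problem is that each prediction involves all $K$ items under a hard budget, and the scores must be learned together with the partition.

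\textbf{Equilibria as selection rules.} Choosing a distribution that no alternative beats in pairwise comparisons is the idea behind maximal lotteries \cite{fishburn84}, which are also used in contextual dueling bandits \cite{dudik15}. Condition \eqref{eq:eq} adds a symmetric term that spreads the $N$ candidates over the relaxed pools. The solver in Lemma~\ref{lem:solve} is a special case of the dual approach to variational inequalities in \cite{juditsky16}.

\section{Discussion}

We have shown that an efficient learner can compete with the hinge loss of the best disjoint pool allocation for linear nominators, using the same number of candidates. Finding an allocation of any comparable quality is NP-hard. For the design of two-stage systems, this suggests keeping a learned soft allocation at serving time, since distilling it into fixed pools can lose almost all of its value.

The results have limitations. As with the perceptron, the benchmark is a hinge loss, which can be much larger than the number of misses of the best system. The benchmark pools are disjoint and do not depend on the user. Non-linear nominators are covered only in the noise-free case. The bandit result requires a reward gap and occasional scoring of all items. Training solves a large convex program, the polynomial in Proposition~\ref{prop:serve} is far from practical, and we have run no experiments. The lower bound is conditional, and does not determine the joint dependence on $N$ and $\gamma$.

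Three questions seem the most important: (i)~whether overlapping pools admit a similar guarantee; (ii)~whether $O(N)$ searches per request suffice; and (iii)~whether one can compete efficiently in reward when many items are nearly optimal and no single target is designated.

\appendix

\section{Auxiliary lemmas}\label{app}

The first lemma is the usual mirror descent inequality for the log-determinant divergence. Its last hypothesis is \eqref{eq:step} with $\Sigma=I+U$, $\Sigma'=I+U'$ and $\Sigma^\star=I+V$.

\begin{lemma}\label{lem:logdet}
Let $\Sigma,\Sigma',\Sigma^\star$ be positive definite, and let $G$ be symmetric with $\|\Sigma^{1/2}G\Sigma^{1/2}\|_F\le\Lambda\le1/(2\eta)$. Suppose $\ip{\eta G+\Sigma^{-1}-(\Sigma')^{-1}}{\Sigma'-\Sigma^\star}\le\zeta$. Then
\[
\eta\ip{G}{\Sigma-\Sigma^\star}\le D(\Sigma^\star,\Sigma)-D(\Sigma^\star,\Sigma')+\eta^2\Lambda^2+\zeta.
\]
\end{lemma}

\begin{proof}
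Expanding the definition of $D$ gives
\[
\ip{\Sigma^{-1}-(\Sigma')^{-1}}{\Sigma^\star-\Sigma'}=D(\Sigma^\star,\Sigma)-D(\Sigma^\star,\Sigma')-D(\Sigma',\Sigma).
\]
It thus suffices to show that $\eta\ip G{\Sigma-\Sigma'}-D(\Sigma',\Sigma)\le\eta^2\Lambda^2$. Put $E=\eta\Sigma^{1/2}G\Sigma^{1/2}$ and $Y=\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}$. The eigenvalues of $E$ lie in $[-1/2,1/2]$, and
\[
\eta\ip G{\Sigma-\Sigma'}-D(\Sigma',\Sigma)=\tr E-\log\det(I+E)-D\bigl(Y,(I+E)^{-1}\bigr).
\]
Since $D\ge0$ and $z-\log(1+z)\le z^2$ for $|z|\le1/2$, this is at most $\|E\|_F^2\le\eta^2\Lambda^2$.
\end{proof}

\begin{lemma}\label{lem:solve}
Let $\phi_a=(g_a,y_a)\in\R^r\times\R^r$ satisfy $\|\phi_a\|\le2$ for all $a\in\A$, and let
\[
M_{ab}=\ip{g_a}{g_b}-\bigl(\ip{y_a}{g_b}-\ip{g_a}{y_b}\bigr)/\gamma.
\]
For any $\delta>0$, a $\delta$-equilibrium of $M$ can be found in $J=\lceil(312N^2/(\gamma\delta))^2\rceil$ iterations. Each iteration finds the $N$ smallest values of $\ip{\phi_a}{\omega}$ for one vector $\omega$, and does $O(Nr)$ further work.
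\end{lemma}

\begin{proof}
Define linear maps by $A(g,y)=(g+y/\gamma,\,-g/\gamma)$ and $\Phi q=\sum_aq_a\phi_a$. Then $M=\Phi^\top A\Phi$, and $\ip{Az}{z}\ge0$ for all $z$. The inverse is $A^{-1}(g,y)=(-\gamma y,\,\gamma g+\gamma^2y)$. Hence $\|A\|\le2/\gamma$ and $\|A^{-1}\|\le2\gamma$. Also $\|\Phi q\|\le2N$ for $q\in\cP$.

Let $\Pi$ be the projection onto the centered ball of radius $R=12N/\gamma$. Start from $\omega_1=0$, and for $j\in[J]$ set
\[
q_j\in\arg\min_{q\in\cP}\bigl\{\ip{\omega_j}{\Phi q}-\one^\top q\bigr\},\qquad z_j=A^{-1}\omega_j,\qquad\varepsilon_j=z_j-\Phi q_j,
\]
\[
\omega_{j+1}=\Pi\Bigl(\omega_j-\frac{R}{26N\sqrt J}\,\varepsilon_j\Bigr).
\]
To obtain $q_j$, take the $N$ items with the smallest $\ip{\phi_a}{\omega_j}$, keep those whose value is below one, and form the indicator vector. The output is $p=\frac1J\sum_jq_j\in\cP$.

Since $\|\varepsilon_j\|\le2\gamma R+2N=26N$, the regret bound of projected gradient descent \cite{zinkevich03} gives
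\begin{equation}\label{eq:ogd}
\frac1J\sum_{j=1}^J\ip{\varepsilon_j}{\omega_j-c}\le\frac{26NR}{\sqrt J}\le\delta\qquad\text{whenever }\|c\|\le R.
\end{equation}
Fix $q\in\cP$. The function $f(z)=\ip{Az}{z-\Phi q}$ is convex. Its gradient at $\Phi p$ is $c=(A+A^\top)\Phi p-A^\top\Phi q$, which has norm at most $R$. By the choice of $q_j$ and convexity,
\[
\one^\top(q_j-q)\ge\ip{\omega_j}{\Phi q_j-\Phi q}=f(z_j)-\ip{\omega_j}{\varepsilon_j}\ge f(\Phi p)+\ip{c}{z_j-\Phi p}-\ip{\omega_j}{\varepsilon_j}.
\]
The vectors $z_j-\Phi p$ and $\varepsilon_j$ have the same average over $j$. Averaging and applying \eqref{eq:ogd} therefore gives $\one^\top(p-q)\ge f(\Phi p)-\delta$. Since $f(\Phi p)=\ip{Mp}{p-q}$, this is \eqref{eq:eq}.
\end{proof}

\end{document}
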